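# Shared Covariance Matrices Determine the Private Data in Distributed Reinforcement Learning: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed value iteration of Akiyama and Slavakis, agents withhold their state-action samples but exchange the $D\times D$ covariance matrices of the samples' random Fourier features. This paper asks when such a matrix determines the samples, and finds the exact threshold. Consider $p\ge D$ samples with $d$-dimensional states that are rationally independent, as they are under continuous transition noise. Almost surely, no other $p$ samples have the same covariance matrix if and only if $pd<D(D+1)/2$. The threshold is also found for $p<D$. For fixed dimension, one draw of the features moreover separates all datasets of up to order $D^2$ points, with no assumption on the data. Below the threshold, each agent's consensus iterates determine the pooled samples of the network with an error that decays at the consensus rate. All four benchmark configurations of the original algorithm lie below the threshold.

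## I. Introduction

In distributed reinforcement learning (DRL), agents on a graph learn a common Q-function without pooling their trajectories. Akiyama and Slavakis [1] proposed a value iteration in which agents exchange covariance matrices $\Phi\Phi^\top$ along with Q-functions. The columns of $\Phi$ are the $D$-dimensional random Fourier features (RFFs) [2] of the state-action samples. This exchange lowers the total communication cost in their tests. Their setting is motivated in part by keeping state-action information private, although no formal privacy guarantee is claimed.

It is therefore natural to ask: *how many samples must be summed into a covariance matrix before it stops determining them?*

Counting parameters suggests about $D^2/(2d)$ samples, but the usual arguments do not justify this count. The matrix fixes $\Phi$ only up to an orthogonal factor. The feature vectors are dense in a cube, so no polynomial equation distinguishes them from other vectors. Finally, the roughly $D^2/2$ entries depend on only $D$ random frequencies and phases, so they are far from independent measurements.

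The closest general result is the finite witness theorem of Amir *et al.* [3], by which $2pd+1$ independently drawn analytic features separate multisets of $p$ points in $\mathbb R^d$. Wieck-Sosa and Shalizi [4] adapt it to RFFs. Applied to the diagonal of $\Phi\Phi^\top$, it covers order $D/d$ points. Reconstruction guarantees based on the span of the features or on trained weights [5], [6] concern models with many more features than samples. In array processing, subspace methods require $p<D$ [7], while nested arrays reach order $D^2$ with designed frequencies [8]. For random arrays, Hügel, Rauhut and Strohmer [9] recover a fixed $p$-sparse scene on a grid of size $n_{\rm g}$, efficiently and stably, when $D^2\gtrsim p\log^2 n_{\rm g}$. None of these gives a threshold for random frequencies and a continuum of competing datasets.

**Contributions.**

1. **(Exact threshold)** A necessary and sufficient condition for global identifiability is proved for all $p$, $d$ and $D$ (Theorem 2). No grid or separation is assumed.
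2. **(All datasets at once)** For fixed dimension, a single draw of the features separates all datasets of up to order $D^2$ points, and this order is optimal (Theorem 3).
3. **(Consequences for DRL)** Below the threshold, an agent's first message determines its samples, and the consensus limit determines the pooled samples (Corollary 4).

The proofs use Ax's theorem [10]. Its use for generic exponents is inspired by [11], and the elementary parameter counts follow the idea of [3].

Section II fixes the setting, Section III states the results, and Section IV evaluates them on the benchmarks of [1]. Section V concludes, and the appendix contains the proofs of the theorems.

## II. Covariance Sharing

### A. Preliminaries and notation

A state $s\in\mathbb R^d$ and an action $a\in\mathcal A$ are encoded as $z(s,a)\in\mathbb R^{d_z}$, and $\mathcal Z$ is the image of this map. Write $\tilde z:=(z,1)$. The frequencies $v_j$ and phases $u_j$ are collected in $w_j:=(v_j,u_j)$ and $\omega:=(w_1,\dots,w_D)\in\mathbb R^{n_\omega}$, where $n_\omega=D(d_z+1)$. The RFF map is
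$$\varphi(z):=\sqrt{2/D}\,[\cos(w_1^\top\tilde z),\dots,\cos(w_D^\top\tilde z)]^\top .$$

A *dataset* $Z$ is a finite multiset in $\mathcal Z$. If its distinct points $z_1,\dots,z_p$ have multiplicities $\nu_1,\dots,\nu_p$, then
$$C(Z):=\sum_{i=1}^p\nu_i\,\varphi(z_i)\varphi(z_i)^\top .$$
The positive semidefinite $D\times D$ matrices of rank $\min(p,D)$ form a manifold of dimension
$$m(p):=\begin{cases}pD-p(p-1)/2,&p\le D,\\ D(D+1)/2,&p\ge D.\end{cases}$$
The ratio $m(p)/p$ is nonincreasing and at most $D$.

Agent $n$ of $N$ holds a dataset $Z^{(n)}$, and $Z_{\mathcal N}$ denotes the pooled dataset. In the covariance recursion of [1], agent $n$ sends iterates $C_l^{(n)}$ to its neighbors, starting from $C_0^{(n)}=\eta N\,C(Z^{(n)})$ with a known learning rate $\eta$. On a connected graph, with the parameters of [1, Thm. 5],
$$\|C_l^{(n)}-C(Z_{\mathcal N})\|_{\rm F}=O(l\varrho^l)\quad\text{for some }\varrho\in(0,1).\tag{1}$$

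### B. General assumptions

**Assumptions 1.**

(i) **(Features)** The vector $\omega$ has a Lebesgue density and is known to all agents.

(ii) **(Encoding)** The set $\mathcal A$ is finite, and $z(s,a)=P_as+q_a$ with each $P_a$ of rank $d\ge1$.

(iii) **(Data)** The dataset $Z$ does not depend on $\omega$, and $\tilde z_1,\dots,\tilde z_p$ are linearly independent over $\mathbb Q$.

Agents need a common $\omega$ in order to add their matrices. Both encodings used in [1] satisfy (ii). The linear independence in (iii) holds with probability one if each new state has a nonatomic law given the past, because a rational span is countable. Samples may thus be dependent or confined to a submanifold. Below, "almost surely" refers to $\omega$.

## III. What a Covariance Matrix Reveals

### A. The exact threshold

For datasets of equal total size, let $\Delta(Z,Z')$ be the minimum, over all matchings, of the largest distance between matched points. Fix a compact $\mathcal K\subset\mathcal Z$ containing $Z$. Let $\mathcal D$ consist of the datasets in $\mathcal K$ with the same total size as $Z$ and at most $p$ distinct points.

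**Theorem 2.** Under Assumptions 1, the following hold almost surely.

(i) If $pd<m(p)$, then $Z$ is the only dataset with at most $p$ distinct points and covariance $C(Z)$.

(ii) If $pd<m(p)$, there is a finite $L=L(Z,\omega,\mathcal K)$ such that
$$\Delta(Z,Z')\le L\,\|C(Z)-C(Z')\|_{\rm F}\qquad\forall Z'\in\mathcal D .$$

(iii) If $pd\ge m(p)$, then infinitely many datasets of the same total size, with at most $p$ distinct points, have covariance $C(Z)$.

*Proof:* Given in Appendix B. ∎

The reason for (i) is as follows. A competing dataset has fewer free parameters than there are equations. By Ax's theorem, only rational linear relations among the phases can make up the difference. An averaging argument shows that such relations remove parameters at least in proportion to the equations they remove.

### B. All datasets at once

The next theorem also covers gridded data, noiseless trajectories, and data chosen after the features are seen.

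**Theorem 3.** Let Assumption 1(i) hold, let $D\ge d_z$, and consider datasets in $\mathbb R^{d_z}$.

(i) Almost surely, any two different datasets with the same covariance have different multiplicities at no fewer than
$$p_*:=\frac{(D-d_z+1)^2}{42\,(d_z+1)^2}$$
points. In particular, $C(\cdot)$ is injective on datasets with fewer than $p_*/2$ distinct points.

(ii) Let $d_z\ge2$ and $B:=\lceil D/\lfloor d_z/2\rfloor\rceil$. For every $\omega$, there are two different datasets of equal size, at most $2^{B^2}$, with the same covariance.

*Proof:* Given in Appendix C. ∎

By Theorem 2(iii), the order $D^2$ is optimal. Part (ii) gives collisions of bounded size whenever $D/d_z$ is bounded. Hence the threshold of Theorem 2 cannot in general hold for all datasets simultaneously.

### C. Consequences for distributed value iteration

**Corollary 4.** Let $Z_{\mathcal N}$ satisfy Assumptions 1 and have $p$ distinct points, with $pd<m(p)$. Almost surely, for every agent $n$:

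(i) The message $C_0^{(n)}$ determines $Z^{(n)}$ among datasets with no more distinct points than $Z^{(n)}$.

(ii) With $\mathcal D$ defined for $Z_{\mathcal N}$, any $\hat Z_l\in\arg\min_{Z'\in\mathcal D}\|C(Z')-C_l^{(n)}\|_{\rm F}$ satisfies $\Delta(\hat Z_l,Z_{\mathcal N})=O(l\varrho^l)$.

*Proof:* Since $m(p)/p$ is nonincreasing, Theorem 2(i) applies to $Z^{(n)}$. Minimality gives $\|C(\hat Z_l)-C(Z_{\mathcal N})\|_{\rm F}\le2\|C_l^{(n)}-C(Z_{\mathcal N})\|_{\rm F}$. Now use Theorem 2(ii) and (1). ∎

The matrix $C(Z_{\mathcal N})$ is the intended output of the recursion. Hiding the individual messages by secure aggregation would therefore leave the pooled samples identifiable.

## IV. The Benchmark Configurations

The tests of [1] use 25 agents, each with 500 pendulum samples ($d=3$) or 100 cartpole samples ($d=4$). Their Gaussian transition noise gives the linear independence in Assumption 1(iii). A cartpole reset may repeat an initial state with either action. This is harmless, since the two actions occupy disjoint coordinates.

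| Scenario | $D$ | Pooled samples | Largest $p$ with $pd<D$ | Largest $p$ with $pd<m(p)$ |
|---|---|---|---|---|
| Pendulum | 500 | 12,500 | 166 | 41,749 |
| Pendulum | 300 | 12,500 | 99 | 15,049 |
| Cartpole | 250 | 2,500 | 62 | 7,843 |
| Cartpole | 150 | 2,500 | 37 | 2,831 |

A count based on $D$ independent measurements does not cover even one agent. Theorem 2 covers the whole network in all four cases.

## V. Conclusions

The covariance matrices exchanged in [1] were shown to determine the unordered state-action samples exactly when the number of unknowns is below $m(p)$. A capacity of order $D^2$ was also shown to hold for arbitrary data.

These are identifiability results. No efficient reconstruction algorithm is given, and the constant $L$ may be very large, so no attack at floating-point precision is claimed. Bounding $L$ and finding the best constant in Theorem 3(i) remain open.

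## Appendix

### A. Four lemmata

**Lemma 5.** Let $F$ be a real-analytic map on $\mathbb R^{n_\omega}\times O$, with $O$ open in a Euclidean space. If $F(\omega,\cdot)$ has a zero for all $\omega$ in a non-null set, then $F(\omega,x(\omega))=0$ for some analytic map $x$ from a ball into $O$.

*Proof:* The zero set of $F$ is a countable union of analytic submanifolds [12]. By Sard's theorem, the projection to $\omega$ is a submersion at some point of one of them. Take a local section. ∎

Such a map extends holomorphically to a complex ball. Let $\mathcal O$ be the ring of holomorphic functions on this ball, $\mathbb F$ its field of fractions, and $K:=\mathbb C(\omega)\subset\mathbb F$. Transcendence degree is denoted by $\operatorname{td}$. A family in $\mathcal O$ is called *free* if no nontrivial rational linear combination of it is constant.

Ax's theorem [10, Thm. 3] states that a free family $x=(x_1,\dots,x_\sigma)$ satisfies
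$$\operatorname{td}_{\mathbb C}(x,e^{x})\ge \sigma+\operatorname{rank}(\partial x/\partial\omega).$$

**Lemma 6.** If $x\in\mathcal O^\sigma$ is free, then $\sigma-\operatorname{td}_K(e^{\mathrm ix})\le\operatorname{td}_K(x)$. In particular, if also $x\in K^\sigma$, then the $e^{\mathrm ix_k}$ are algebraically independent over $K$.

*Proof:* Append to $x$ a constant multiple of each coordinate of $\omega$ so that the family stays free. Each constant need only avoid countably many values. By Ax's theorem, the enlarged family and its exponentials have transcendence degree at least $\sigma+2n_\omega$ over $\mathbb C$. Discarding the $n_\omega$ new exponentials and passing to the base field $K$ leaves $\operatorname{td}_K(x,e^{\mathrm ix})\ge\sigma$. ∎

**Lemma 7.** Let $J\subset\{1,\dots,D\}$, $K_0:=\mathbb C(w_k:k\notin J)$, and $g_1,\dots,g_q\in\mathbb F$. If each $w_j$, $j\in J$, satisfies a nontrivial affine equation over $K_0(g_1,\dots,g_q)$, then $|J|\le q$.

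*Proof:* One has $|J|(d_z+1)=\operatorname{td}_{K_0}(K)\le q+|J|d_z$. ∎

For nonzero real weights $\mu_1,\dots,\mu_p$ and $\theta\in\mathbb C^{D\times p}$, define
$$G_\mu(\theta):=\cos(\theta)\operatorname{diag}(\mu)\cos(\theta)^\top ,$$
with the cosine taken entrywise. Thus $C(Z)=(2/D)G_\nu(\theta)$ for $\theta_{ji}=w_j^\top\tilde z_i$. The next lemma is the averaging argument.

**Lemma 8.** For every linear subspace $E\subset\mathbb C^{D\times p}$, the derivative of $G_\mu$ satisfies
$$\max_\theta\operatorname{rank}\big(G_\mu'(\theta)|_E\big)\ge\frac{m(p)}{Dp}\dim E .$$

*Proof:* For a real full-rank $D\times p$ matrix $X$ and a sign matrix $\Sigma$ of the same size, put
$$\mathcal L(h):=(\Sigma\circ h)X^\top+X(\Sigma\circ h)^\top,$$
where $\circ$ is the entrywise product. The range of $\mathcal L$ consists of the symmetric matrices whose compression to $(\operatorname{range}X)^\perp$ vanishes. Hence $\operatorname{rank}\mathcal L=m(p)$.

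Let $R:=\operatorname{diag}(\sqrt{\mu_i})$, with complex roots allowed. Choose $\theta_\epsilon$ with $\cos\theta_\epsilon=\epsilon XR^{-1}$ and $\sin\theta_\epsilon\to-\Sigma$ as $\epsilon\to0$. Then $\epsilon^{-1}G_\mu'(\theta_\epsilon)h\to\mathcal L(hR)$. Rank is lower semicontinuous, so it suffices to find $X,\Sigma$ for which $\mathcal L|_{ER}$ has the claimed rank.

Draw $X$ with independent standard Gaussian entries and, independently, $\Sigma$ with independent uniform signs. Let $\Pi$ be the orthogonal projector onto $(\ker\mathcal L)^\perp$. Its law is invariant under a sign change of any single coordinate of $h$, so $\mathbb E\Pi$ is diagonal. The law is also invariant under row and column permutations of $h$, so the diagonal is constant. Taking traces gives $\mathbb E\Pi=\frac{m(p)}{Dp}I$.

If $\Pi_0$ is the orthogonal projector onto $ER$, then
$$\operatorname{rank}(\mathcal L|_{ER})=\operatorname{rank}(\Pi_0\Pi\Pi_0)\ge\operatorname{trace}(\Pi_0\Pi\Pi_0).$$
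The right side has mean $\frac{m(p)}{Dp}\dim E$. ∎

### B. Proof of Theorem 2

**Part (i).** Suppose that a competitor $Z'\ne Z$ exists for a non-null set of $\omega$. Note that $d<m(p)/p\le D$.

*Step 1: an analytic competitor.* Let $z'_1,\dots,z'_{p_1}$ be the distinct points of $Z'$ outside $Z$, with multiplicities $\nu'_i$. Let $\mu_i$ be $\nu_i$ minus the multiplicity of $z_i$ in $Z'$. Renumber so that $\mu_i\ne0$ exactly for $i\le p_0$. At least $p_1$ points of $Z$ are absent from $Z'$, so $p_1\le p_0$. Also $p_0\ge1$, because $Z'\neq Z$.

There are countably many choices of multiplicities and actions, so one choice occurs on a non-null set. Apply Lemma 5 on the open set where all the points are distinct. This gives $z'_i=P_{a_i}s'_i+q_{a_i}$, with $s'_i\in\mathcal O^d$, such that
$$G_\mu(\theta)=G_{\nu'}(\theta'),\qquad \theta_{ji}=w_j^\top\tilde z_i\ \ (i\le p_0),\qquad\theta'_{ji}=w_j^\top\tilde z'_i\ \ (i\le p_1).\tag{2}$$
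Set $f:=\operatorname{td}_K(s'_1,\dots,s'_{p_1})$, and define
$$T:=\{(t,t')\in\mathbb Q^{D\times p_0}\times\mathbb Q^{D\times p_1}:\langle t,\theta\rangle+\langle t',\theta'\rangle\text{ is constant}\},$$
$$E:=\{h\in\mathbb C^{D\times p_0}:\langle t,h\rangle=0\ \ \forall(t,t')\in T\}.$$
By Assumption 1(iii), $\theta$ is free. Hence $T$ projects injectively onto a subspace $T'$ of the second factor. With $\tau:=\dim T$,
$$\tau\le Dp_1,\qquad\dim E\ge Dp_0-\tau.\tag{3}$$

*Step 2: a lower bound on $f$.* Divide a maximal free subfamily of $(\theta,\theta')$ by a suitable integer. This gives a free $x\in\mathcal O^\sigma$ with $(\theta,\theta')=c+Ax$, where $c$ is constant and $A$ is an integer matrix with range $T^\perp$.

The entries of (2) are now Laurent polynomial equations over $\mathbb C$ satisfied by $e^{\mathrm ix}$. By Lemma 6, $\operatorname{td}_{\mathbb C}(e^{\mathrm ix})\ge\sigma-f$. Each $\mathbb C$-derivation of $\mathbb C(e^{\mathrm ix})$ gives a kernel vector of the Jacobian of these equations, so this Jacobian has rank at most $f$. Equivalently, the derivative of $G_\mu(\theta)-G_{\nu'}(\theta')$ has rank at most $f$ on $T^\perp$.

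Since $E\times\{0\}\subset T^\perp$, it follows that $\operatorname{rank}_{\mathbb F}(G'_\mu(\theta)|_E)\le f$. The $e^{\mathrm i\theta_{ji}}$ are algebraically independent by Lemma 6, so this rank equals the maximum in Lemma 8. Therefore
$$f\ge\frac{m(p_0)}{Dp_0}\dim E.\tag{4}$$

*Step 3: an upper bound on $f$.* Each $t'\in T'$ gives an affine equation over $K$ for the $dp_1$ entries of the $s'_i$. Its linear part is
$$\pi(t')=\Big(P_{a_i}^\top\sum\nolimits_jt'_{ji}v_j\Big)_{i\le p_1}.$$
Choose $\tau$ coordinates onto which $T'$ projects bijectively. Some set $J$ of $d$ rows contains at least $d\tau/D$ of them.

Specialize $v_j=0$ for $j\notin J$, and choose the remaining $v_j$ so that every $P_a^\top[v_j]_{j\in J}$ is invertible. Then $\pi$ becomes the restriction to the rows in $J$, followed by an isomorphism. Specialization cannot increase rank, so the affine system has rank at least $d\tau/D$ over $K$. By (3) and $p_1\le p_0$,
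$$f\le dp_1-\frac{d\tau}D\le\frac dD\dim E.\tag{5}$$

*Step 4: the contradiction.* Since $m(p_0)/p_0\ge m(p)/p>d$, inequalities (4) and (5) force $E=\{0\}$. By (3), $\tau=Dp_0=Dp_1$, and both projections of $T$ are bijective. Thus $\theta'$ is free, and its entries are affine functions of $\omega$.

The $j$th diagonal entry of (2) says that
$$\sum\nolimits_i\mu_i\cos2\theta_{ji}-\sum\nolimits_i\nu'_i\cos2\theta'_{ji}$$
is constant. Exponentials of distinct linear forms are linearly independent. Since $\theta'$ is free, the term $e^{2\mathrm i\theta'_{j1}}$ must cancel against the first sum.

So for each $j$, the function $w_j^\top(\tilde z'_1\pm\tilde z_i)$ is constant for some $i$ and some sign. The vector $\tilde z'_1\pm\tilde z_i$ is nonzero, because $z_1'\ne z_i$ and the sum has last entry $2$. Lemma 7, applied to the $d$ entries of $s'_1$, gives $D\le d$. This contradiction proves (i).

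**The rank at the true data.** Fix actions and states $s^*\in\mathbb R^{pd}$ representing $z_1,\dots,z_p$. There are finitely many such choices. For variable states $s$, let $\theta(s)$ be the matrix of phases and $\Gamma(s):=G_\nu(\theta(s))$.

The Jacobian of $\Gamma$ is polynomial in the $v_j$ and $e^{\pm\mathrm i\theta_{ji}}$. Let $\rho$ be its maximal rank when frequencies and phases vary independently. Then $\rho\le\min(pd,m(p))$. By Lemma 6, a nonzero minor remains a nonzero analytic function of $\omega$ after substituting $\theta=\theta(s^*)$. Hence, almost surely, $\Gamma$ has constant rank $\rho$ near $s^*$. For the same reason, $\cos\theta(s^*)$ almost surely has full rank.

If $\rho<pd$, the constant rank theorem gives a continuum of datasets with the same multiplicities and covariance as $Z$.

**Part (ii).** By (i) and the last observation, $\rho=pd$. A member of $\mathcal D$ close to $Z$ has exactly one point near each $z_i$, with multiplicity $\nu_i$. It therefore arises by perturbing $s^*$ in one of the finitely many representations. Injectivity of $\Gamma'(s^*)$ gives the bound near $Z$. Outside a neighborhood of $Z$, compactness of $\mathcal D$ and (i) bound $\|C(Z)-C(Z')\|_{\rm F}$ away from zero, while $\Delta$ is bounded.

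**Part (iii).** Only the case $\rho=pd=m(p)$ remains. Near $(s^*,0)$, the map $(s,\xi)\mapsto G_\nu(\theta(s)+\xi)$ takes values in the $m(p)$-dimensional manifold of Section II-A, and its derivative in $s$ is invertible there. The implicit function theorem gives $s(\xi)\to s^*$ as $\xi\to0$, with
$$G_\nu(\theta(s(\xi))+\xi)=\Gamma(s^*).$$
The map $s\mapsto\theta(s)$ is affine. By Dirichlet's simultaneous approximation theorem, there are shifts $b_k\in\mathbb R^{pd}$ with $\|b_k\|\to\infty$ that change the phases by $\xi_k\to0$ modulo $2\pi$. Then $\Gamma(s(\xi_k)+b_k)=\Gamma(s^*)$ for large $k$. These states are unbounded, so they give infinitely many datasets. ∎

### C. Proof of Theorem 3

In this subsection, $d$ stands for $d_z$.

**Part (i).** Suppose that, on a non-null set of $\omega$, two datasets with equal covariance differ at exactly $p\ge1$ points. It suffices to show that $p\ge p_*$.

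By countability and Lemma 5, there are distinct $z_1,\dots,z_p\in\mathcal O^d$ and nonzero integers $\mu_i$ with
$$\sum_{i=1}^p\mu_i\cos\theta_{ji}\cos\theta_{ki}=0\quad\forall j,k,\qquad\theta_{ji}:=w_j^\top\tilde z_i.\tag{6}$$
Let $\Lambda\subset\mathcal O^{d+1}$ be the rational span of the $\tilde z_i$, and $r:=\dim\Lambda\le p$. The last entry of each $\lambda\in\Lambda$ is a rational constant.

Let $S_j$ be the image of $w_j^\top\Lambda$ in $\mathcal O/\mathbb C$, and $S_{<j}:=\sum_{k<j}S_k$. Order the features greedily, so that
$$r_j:=\dim\big((S_j+S_{<j})/S_{<j}\big)$$
is maximal among the remaining features at each step. Then $r_1\ge\dots\ge r_D$. The subspace $U_j:=\{\lambda\in\Lambda:w_j^\top\lambda\in S_{<j}\}$ has codimension $r_j$. Finally, put $j_0:=D-d+1$ and
$$F_j:=\mathbb C(e^{\mathrm iw_k^\top\lambda}:k\le j,\ \lambda\in\Lambda),\qquad c_j:=r_j-\operatorname{td}_{F_{j-1}}(F_j)\ge0 .$$

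*Step 1: two parameter counts.* If $b$ columns of $X_j:=[\cos\theta_{ki}]_{k<j,\,i\le p}$ are linearly dependent over $\mathbb F$, then
$$b\ge j/(d+1).\tag{7}$$
To see this, normalize one coefficient $\alpha_i$ of the dependence to $1$. The other coefficients and the $b$ points make up $(d+1)b-1$ functions of $\omega$. Near a generic point, their common level set is a manifold of at most that codimension.

On this level set, each $w_k$ with $k<j$ is a zero of the fixed entire function $w\mapsto\sum_i\alpha_i\cos(w^\top\tilde z_i)$. That function is nonzero because the $\pm\tilde z_i$ are distinct. So the codimension is at least $j-1$, which proves (7).

The same argument, applied to a basis of $\Lambda$ and the function $\sum_i\mu_i\cos^2(w^\top\tilde z_i)$, gives
$$D\le dr\le dp.\tag{8}$$

*Step 2: the $c_j$ are small on average.* By Lemma 6, $\sum_jc_j$ is at most the transcendence degree over $K$ of the first $d$ entries of the $r$ vectors in a basis of $\Lambda$.

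Each $\lambda\in U_j$ gives an affine equation over $K$ for these $dr$ entries. Its linear part has the form $\lambda\otimes v_j+\sum_{k<j}\lambda_k\otimes v_k$. Specialize the last $d$ frequencies to the standard basis and the others to zero. The equations with $j\ge j_0$ become block triangular, of rank at least $\sum_{j\ge j_0}(r-r_j)$. Consequently,
$$\sum_{j=1}^Dc_j\le\sum_{j\ge j_0}r_j\le d\,r_{j_0}.\tag{9}$$

*Step 3: the $r_j$ are large.* The claim is that
$$r_j+1\ge\frac{D-j+1}{2(d+1)}.\tag{10}$$
If $r_j=r$, this follows from (8). Assume that $a:=r_j<r$.

The entries of the elements of $\Lambda$ span a finite-dimensional $K$-space containing $1$. Fix a basis of it, and let $M$ be the free $\mathbb C[\omega]$-module on this basis. Choose a nonzero polynomial $g$ such that all entries of $g\Lambda$ lie in $M$. Grade $M$ by total degree in $w_j,\dots,w_D$, and denote truncations by $[\cdot]_{\ge e}$ and $[\cdot]_{>e}$.

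Take a basis $\lambda_1,\dots,\lambda_r$ of $\Lambda$ adapted to the filtration by $\deg(g\lambda)$, in order of nonincreasing degree. Put $e:=\deg(g\lambda_{a+1})$. Every nonzero $\lambda$ in the span of $\lambda_1,\dots,\lambda_{a+1}$ then has $[g\lambda]_{\ge e}\ne0$.

By the greedy ordering, for each $k\ge j$ this span contains a nonzero $\lambda$ with
$$w_k^\top\lambda=\gamma+\sum\nolimits_{l<j}w_l^\top\lambda^{(l)},\qquad\gamma\in\mathbb C,\ \lambda^{(l)}\in\Lambda.$$
Multiplying by $g$ and keeping degrees above $e$ gives
$$w_k^\top[g\lambda]_{\ge e}=\gamma[g]_{>e}+\sum\nolimits_{l<j}w_l^\top[g\lambda^{(l)}]_{>e}.$$
This is a nontrivial affine equation for $w_k$. Over $\mathbb C(w_1,\dots,w_{j-1})$, its coefficients are generated by $[g]_{>e}$, the entries of $[g\lambda_i]_{\ge e}$ for $i\le a+1$, and those of $[g\lambda_i]_{>e}$ for $i\le a$. These are at most $2(d+1)(a+1)$ elements, and they do not depend on $k$. Lemma 7 gives (10).

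*Step 4: many disjoint dependencies.* Fix $j$, and write $c:=c_j$ and $t:=r_j-c_j$. The claim is that $X_j$ has $\lfloor t/(c+1)\rfloor$ pairwise disjoint dependent sets of columns.

Put $y(\lambda):=e^{\mathrm iw_j^\top\lambda}$, and choose $t$ of these elements as a transcendence basis of $F_j/F_{j-1}$. Assign them rationally independent real values. Extend the resulting monomial valuation, which is trivial on $F_{j-1}$, to a real valuation $\operatorname{val}$ of $F_j$. The map $\chi(\lambda):=\operatorname{val}y(\lambda)$ is $\mathbb Q$-linear, has rank $t$, and vanishes on $U_j$.

Let $h_i:=|\chi(\tilde z_i)|$. Then $\operatorname{val}\sin\theta_{ji}\ge-h_i$, with equality if $h_i>0$. Scan the $h_i$ in decreasing order, keeping each one that is outside the rational span of its predecessors. This gives a basis $\beta_1>\dots>\beta_t>0$ of $\chi(\Lambda)$.

Write $\chi=\sum_q\beta_q\ell_q$, with linearly independent functionals $\ell_q:\Lambda/U_j\to\mathbb Q$. By construction, $\ell_q(\tilde z_i)=0$ whenever $h_i>\beta_q$.

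A derivation $\partial$ of $F_j/F_{j-1}$ is determined by the functional $\ell_\partial(\lambda):=\partial y(\lambda)/y(\lambda)$. These functionals form a $t$-dimensional subspace of the $r_j$-dimensional $F_j$-space $\operatorname{Hom}_{\mathbb Q}(\Lambda/U_j,F_j)$. So for any set $W$ of $c+1$ consecutive indices in $\{1,\dots,t\}$, some derivation has
$$\ell_\partial=\sum_{q\in W}\alpha_q\ell_q,\qquad\min_{q\in W}\operatorname{val}\alpha_q=0 .$$
Applying $\partial$ to (6) for $k<j$ gives $X_j\zeta=0$, where $\zeta_i:=\mu_i\ell_\partial(\tilde z_i)\sin\theta_{ji}$. Let $\beta^-$ and $\beta^+$ be the smallest and largest $\beta_q$ with $q\in W$. Then:

- If $h_i>\beta^+$, then $\zeta_i=0$.
- If $h_i<\beta^-$, then $\operatorname{val}\zeta_i>-\beta^-$.
- If $h_i=\beta_q$ with $q\in W$ and $\operatorname{val}\alpha_q=0$, then $\operatorname{val}\zeta_i=-\beta_q\le-\beta^-$.

Divide $\zeta$ by an entry of least valuation and pass to the residue field, which contains $F_{j-1}$. The result is a nonzero kernel vector of $X_j$ supported on $\{i:\beta^-\le h_i\le\beta^+\}$. These columns are therefore dependent over $F_{j-1}\subset\mathbb F$. Disjoint sets $W$ give disjoint sets of columns, which proves the claim.

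*Step 5: summation.* Step 4 and (7) give
$$p\ge\Big(\frac{r_j+1}{c_j+1}-2\Big)\frac j{d+1}.$$
Since $j\le dp$ by (8), it follows that $j(r_j+1)\le3(d+1)p\,(c_j+1)$. Summing over $j\le j_0$ and using (9),
$$\Xi:=\sum_{j\le j_0}j(r_j+1)\le3(d+1)p\,(d\,r_{j_0}+j_0).$$
Monotonicity of the $r_j$ gives $\Xi\ge r_{j_0}j_0^2/2$. By (10),
$$\Xi\ge\frac1{2(d+1)}\sum_{j\le j_0}j(j_0-j+1)\ge\frac{j_0^3}{12(d+1)}.$$
Hence $d\,r_{j_0}+j_0\le14(d+1)\Xi/j_0^2$, and so $p\ge j_0^2/(42(d+1)^2)=p_*$.

**Part (ii).** This is the switching-component construction of discrete tomography. Split the features into $B$ blocks of size at most $d/2$. For each unordered pair $b$ of blocks, possibly equal, choose $x_b\ne0$ with $v_j^\top x_b\in2\pi\mathbb Z$ for all $j$ in the pair. This is possible because at most $d$ frequencies are involved.

The convolution of the signed measures $\delta_0-\delta_{x_b}$ is nonzero, since its Fourier transform is a product of nonzero entire functions. It has total mass zero and total variation at most $2^{B^2}$. Each entry of $\varphi\varphi^\top$ is periodic under some $x_b$, so it integrates to zero against this measure. The positive and negative parts of the measure are the required datasets. ∎
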